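# Minimax Analysis of the Monte-Carlo Fisher Information Ratio in Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher information ratio (FIR) tailors the queries of an active learner to a test marginal that is known only through $m$ unlabeled samples. In practice the test Fisher information is replaced by a sample average plus a small ridge. We ask how large $m$ has to be and what the ridge should be. With a ridge built from a D-optimal design, we show that the leave-one-out FIR never exceeds the optimal value of the regularized objective. Consequently, for every classifier with $d$ parameters and every test marginal with optimal ratio $F^*$, the learned proposal has expected FIR at most $(\sqrt{F^*}+d/\sqrt{m+1})^2$. No leverage, moment or eigenvalue condition is involved. We prove a matching lower bound for *every* binary classifier: over test marginals with $F^*\ge1/4$, a $(1+\varepsilon)$-optimal proposal requires $\Theta(d^2/\varepsilon^2)$ unlabeled samples. We also give a dimension-free version and a pool-based version.

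## 1 Introduction

An active learner chooses the proposal marginal $q$ from which its training points are drawn, and is evaluated under a test marginal $p$. A standard objective for this choice is the Fisher information ratio $\operatorname{tr}[I_q^{-1}I_p]$ [8, 15]. Sourati et al. [14] showed that it bounds the expected asymptotic variance of the log-likelihood ratio. Chaudhuri et al. [4] and Chen and Biros [6] related it to the finite-sample excess risk. Using FIR involves three sub-problems:

1. *(Parameter)* Replacing the true parameter by an estimate.
2. *(Test marginal)* Replacing $I_p$ by something computable from unlabeled data.
3. *(Optimization)* Minimizing the resulting objective.

The guarantees of [4, 6] address the first and third. They bypass the second by defining $p$ to be uniform on the observed pool. Work on regularized FIR likewise takes the test points as given [2, 12].

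Sourati et al. [14, §5.1] describe two devices for the second sub-problem. One uses a Monte-Carlo average plus a small multiple of the identity, added for positive definiteness. The other discards $p$ and minimizes $\operatorname{tr}[I_q^{-1}]$. Neither comes with a guarantee relative to the optimal proposal. *This paper determines how many unlabeled samples are needed to match a learner who knows $p$, and shows that a specific combination of the two devices attains this number.*

The usual way to control a sample information matrix is concentration. This needs a sample size proportional to the largest leverage, as in the active regression results of [5], or a tail assumption. Without such assumptions, no sample size estimates $I_p$ to relative accuracy. Distributional optimal design [13] avoids these assumptions, but aims at absolute guarantees and does not compete with the optimal FIR. Asadollahi and Ostrovskii [1] learn designs from random or adversarial regressors under the log-determinant loss.

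The closest result we know is that of Borsos et al. [3] on online importance sampling, whose loss is FIR for diagonal information matrices. Their Theorem 3 and an online-to-batch conversion give excess FIR at most $27d\sqrt{F^*/m}+44d^2/m$ in the histogram model of Section 2. Our rule reduces to theirs in that model. Their proof uses the closed form of the optimal proposal, which general classifiers do not have. Our use of exchangeability follows leave-one-out analyses such as [10, 11]; the new ingredient is an exact stability bound for optimal designs.

Our contributions are:

- A leave-one-out inequality for regularized FIR, with constant one, over any compact convex family of designs (Theorem 1).
- A distribution-free guarantee for the learned proposal (Theorem 2).
- Matching lower bounds for every binary classifier (Theorem 3). In particular, realizing a large factor $G$ of label savings takes order $dG$ unlabeled samples.
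- A version in which $d$ is replaced by an effective dimension (Theorem 4).
- An assumption-free generalization bound when the queries come from the test sample itself (Theorem 5).

Sections 2 and 3 give the framework and background. Section 4 contains the main analysis, and Section 5 treats practical variants. The longer proofs are in the appendices.

## 2 The Framework and Assumptions

Consider a discriminative classifier $p(y|x,\theta)$ with $x\in X$, $y\in\{1,\dots,c\}$ and $\theta\in\mathbb R^d$. Let $I(x)$ be the covariance of the score given $x$ at the true parameter $\theta_0$. Define
$$I_q=\mathbb E_{x\sim q}I(x),\qquad \operatorname{FIR}(q,p)=\operatorname{tr}[I_q^{-1}I_p],\qquad F^*(p)=\inf_q\operatorname{FIR}(q,p).$$
For singular $Q$, $\operatorname{tr}[Q^{-1}B]$ means $\operatorname{tr}[Q^{+}B]$ if the range of $Q$ contains that of $B$, and $\infty$ otherwise. Passive learning has ratio $d$ when $I_p\succ0$, so $d/F^*(p)$ is the factor of labels that active learning can save. We assume:

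- **(A1)** *(Known model)* The learner knows the map $x\mapsto I(x)$. Section 5.1 discusses estimating $\theta_0$.
- **(A2)** *(Compactness)* The set $\{I(x):x\in X\}$ is compact, and $I_q\succ0$ for some $q$.
- **(A3)** *(Test sample)* The learner sees $x_1,\dots,x_m$, drawn independently from an arbitrary unknown $p$ on $X$.
- **(A4)** *(Queries)* The proposal may be any distribution on $X$.

A *rule* is a possibly randomized map from the test sample to a proposal $\hat q$. The best competitive ratio at level $f>0$ is
$$\Gamma_m(f)=\inf_{\text{rules}}\ \sup_{p:\,F^*(p)\ge f}\ \frac{\mathbb E\operatorname{FIR}(\hat q,p)}{F^*(p)}.$$
The level is needed because $p$ could otherwise put nearly all its mass on points with $I(x)=0$, making the sample useless.

For a binary classifier, $I(x)=v_xv_x^\top$ has rank at most one. The simplest example is the *histogram model*, with $X=\{1,\dots,d\}$ and one parameter per cell. After rescaling, $I(j)=e_je_j^\top$ and $\operatorname{FIR}(q,p)=\sum_jp_j/q_j$.

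## 3 Background

### 3.1 Optimal proposals

Let $\mathcal K$ be a compact convex set of positive semidefinite matrices containing a positive definite one. Unless stated otherwise, $\mathcal K$ is the set of all $I_q$. For $B\succeq0$ put $\Phi(B)=\inf_{Q\in\mathcal K}\operatorname{tr}[Q^{-1}B]$. The infimum may be restricted to $Q\succ0$. The function $\Phi$ is monotone, concave and homogeneous of degree one.

Mixing two designs with weights $\gamma$ and $1-\gamma$, and optimizing $\gamma$, gives
$$\sqrt{\Phi(B+B')}\le\sqrt{\Phi(B)}+\sqrt{\Phi(B')}.\tag{1}$$
For $T\succ0$, strict convexity gives a unique minimizer $Q=Q(T)\succ0$. Its first-order condition is
$$\operatorname{tr}[Q^{-1}TQ^{-1}\tilde Q]\le\operatorname{tr}[Q^{-1}T]\qquad\text{for all }\tilde Q\in\mathcal K.\tag{2}$$
We also use the Cauchy–Schwarz inequality in the form
$$\operatorname{tr}[VB]^2\le\operatorname{tr}[M^{-1}B]\,\operatorname{tr}[VMVB]\qquad(V=V^\top,\ M\succ0,\ B\succeq0).\tag{3}$$
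Applying one congruence to all information matrices is a reparametrization. It preserves FIR and the semidefinite order.

### 3.2 D-optimal designs

For $\delta\ge0$, let $\pi_\delta$ be a finitely supported maximizer of $\log\det(I_q+\delta\mathbb I)$, where $\mathbb I$ is the identity. Put $D_\delta=I_{\pi_\delta}$ and $d_\delta=\operatorname{tr}[(D_\delta+\delta\mathbb I)^{-1}D_\delta]$. The first-order condition, due to Kiefer and Wolfowitz [9] for $\delta=0$, is
$$\operatorname{tr}[(D_\delta+\delta\mathbb I)^{-1}I(x)]\le d_\delta\qquad\text{for all }x,\tag{4}$$
with equality on the support of $\pi_\delta$. We write $\pi=\pi_0$ and $D=D_0$. Since $d_0=d$, we have $I(x)\preceq dD$ for all $x$.

## 4 Regularized Fisher Information Ratio as an Upper Bound

We analyze the following rule.

> **Algorithm 1**
> **Input:** the test sample $x_1,\dots,x_m$.
> 1. Compute the D-optimal matrix $D$.
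> 2. Set $T\leftarrow\sum_{i=1}^mI(x_i)+dD$.
> 3. **Return** $\hat q\in\arg\min_q\operatorname{tr}[I_q^{-1}T]$.

In coordinates where $D=\mathbb I$, this is the Monte-Carlo objective of [14] with ridge $d/m$ on the test matrix only. For $m=0$ it is their objective $\operatorname{tr}[I_q^{-1}]$. For finite $X$, step 3 is the semidefinite program of [4].

### 4.1 Removing one test sample

The map $T\mapsto Q(T)$ has no closed form. Nevertheless, it obeys an inequality resembling the Sherman–Morrison formula.

**Lemma 1.** *Let $T\succ0$ and $0\preceq A\preceq\tau T$ with $\tau<1$. Put $a=\operatorname{tr}[Q(T)^{-1}A]$ and $a'=\operatorname{tr}[Q(T-A)^{-1}A]$.*

*(I) We have $a'\le a/\sqrt{1-\tau}$.*

*(II) If $\tau\le1/2$, then in coordinates where $Q(T)=\mathbb I$ we have $a'-a\le\operatorname{tr}[AT^{-1/2}AT^{-1/2}]$.*

*Proof.* Assume $A\ne0$ and $Q(T)=\mathbb I$. Rotate so that $Q(T-A)^{-1}=\operatorname{diag}(w_j)$. Write $t_j=T_{jj}$ and $\alpha_j=A_{jj}$, so that $0\le\alpha_j\le\tau t_j$, $a=\sum\alpha_j$ and $a'=\sum\alpha_jw_j$. Condition (2) for each minimizer, tested against the other, gives
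$$\sum_jt_j(1-1/w_j)\ge0,\qquad\sum_j(t_j-\alpha_j)\,w_j(w_j-1)\le0.$$
Subtracting,
$$\sum_jh_j\ge0,\qquad h_j:=\alpha_jw_j(w_j-1)-t_j(w_j-1)^2(1+1/w_j).\tag{5}$$

(I) Since $t_j\ge\alpha_j/\tau$, we have $h_j\le\alpha_jH(w_j)/\tau$, where
$$H(w)=(1-1/w)\big(1-(1-\tau)w^2\big)=1-1/w+(1-\tau)(w-w^2).$$
This function is concave on $(0,\infty)$. Jensen's inequality and (5) give $H(a'/a)\ge0$, which forces $a'/a\le(1-\tau)^{-1/2}$.

(II) Let $y_j=\min\{w_j-1,1\}$. We claim that
$$\alpha_j(w_j-1)+h_j\le2\alpha_jy_j-t_jy_j^2.\tag{6}$$
Drop the index, and recall that $t\ge2\alpha$. If $w\le2$, the right side minus the left side is $y^2(t/w-\alpha)\ge0$. If $w>2$, the difference is
$$t\big[(w-1)^2(1+1/w)-1\big]-\alpha(w^2-3).$$
This is increasing in $t$, and at $t=2\alpha$ it equals $\alpha(w-2)(w-1/w)\ge0$.

Summing (6) and using (5) gives $a'-a\le2\operatorname{tr}[AY]-\operatorname{tr}[TY^2]$, with $Y=\operatorname{diag}(y_j)$. In an eigenbasis of $T$, with eigenvalues $\lambda_j$, this bound is
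$$\sum_{j,l}\Big(2A_{jl}Y_{jl}-\frac{\lambda_j+\lambda_l}2Y_{jl}^2\Big)\le\sum_{j,l}\frac{2A_{jl}^2}{\lambda_j+\lambda_l}\le\sum_{j,l}\frac{A_{jl}^2}{\sqrt{\lambda_j\lambda_l}}.$$
The last sum is $\operatorname{tr}[AT^{-1/2}AT^{-1/2}]$. ∎

### 4.2 Establishing the upper bound

The next theorem shows that the ridge term in the objective pays for all the overfitting.

**Theorem 1.** *Let $\mathcal K$ be any set as in Section 3.1, let $R\succ0$, and let $0\preceq A_i\preceq R$ for $i=1,\dots,n$. Put $S=\sum_iA_i$ and $T=S+R$. Then*
$$\sum_{i=1}^n\operatorname{tr}[Q(T-A_i)^{-1}A_i]\le\min\Big\{\Phi(T),\ \sqrt{2\,\Phi(S)\,\Phi(T)}\Big\}.$$

*Proof.* Choose coordinates with $Q(T)=\mathbb I$, so that $\Phi(T)=\operatorname{tr}T$. Since $T\succeq A_i+R\succeq2A_i$, Lemma 1 applies with $\tau=1/2$. By part (II) and $A_i\preceq R$, the sum is at most
$$\operatorname{tr}S+\sum_i\operatorname{tr}[R\,T^{-1/2}A_iT^{-1/2}]=\operatorname{tr}S+\operatorname{tr}[R\,T^{-1/2}ST^{-1/2}]\le\operatorname{tr}S+\operatorname{tr}R=\Phi(T).$$

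By part (I), the sum is also at most $\sqrt2\operatorname{tr}S$. For any positive definite $\tilde Q\in\mathcal K$, (3) and (2) give
$$(\operatorname{tr}S)^2\le\operatorname{tr}[\tilde Q^{-1}S]\operatorname{tr}[\tilde QS]\le\operatorname{tr}[\tilde Q^{-1}S]\,\Phi(T).$$
Take the infimum over $\tilde Q$. ∎

**Theorem 2.** *Under (A1)–(A4), for every $c$, $p$ and $m\ge0$, Algorithm 1 satisfies*
$$\mathbb E\operatorname{FIR}(\hat q,p)\le\min_q\operatorname{tr}\Big[I_q^{-1}\Big(I_p+\frac{dD}{m+1}\Big)\Big]\le\Big(\sqrt{F^*(p)}+\frac d{\sqrt{m+1}}\Big)^2.\tag{7}$$
*Moreover,*
$$\mathbb E\operatorname{FIR}(\hat q,p)\le F^*(p)+(1+\sqrt2)\,d\sqrt{\frac{F^*(p)}{m+1}}.\tag{8}$$

*Proof.* Let $n=m+1$ and draw one more test point $x_n$. Apply Theorem 1 with $A_i=I(x_i)$ and $R=dD$. By exchangeability, every summand has expectation $\mathbb E\operatorname{FIR}(\hat q,p)$. Concavity gives $\mathbb E\Phi(T)\le n\Phi(I_p+R/n)$, which is the first inequality of (7). The second follows from (1) and $\Phi(R)\le\operatorname{tr}[D^{-1}R]=d^2$.

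For (8), assume $F^*>0$ and put $z=d/\sqrt{nF^*}$. By (7), the ratio $\mathbb E\operatorname{FIR}/F^*$ is at most $(1+z)^2$. The second bound of Theorem 1, Cauchy–Schwarz and $\mathbb E\Phi(S)\le nF^*$ show that it is also at most $\sqrt2(1+z)$. Use the first bound for $z\le\sqrt2-1$ and the second otherwise. In both cases the ratio is at most $1+(1+\sqrt2)z$. ∎

The same proof covers convex constraints on $q$, such as caps on its weights. The first inequality of (7) then holds with the minimum taken over the feasible proposals.

### 4.3 Establishing the lower bound

One might expect structured classifiers to need fewer samples than the histogram model, whose cells share no information. For two classes this never happens.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Take any binary classifier satisfying (A2) with $d\ge2$, any $m\ge0$, and any integer $1\le k\le d/2$. Put $z=d/\sqrt{k(m+k)}$.*

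*(I) We have $\max\{1,z/140\}\le\Gamma_m(k/4)\le1+7z$.*

*(II) If $k=1$, then also $\Gamma_m(k/4)\ge1+c_0z$. For the histogram model this holds for every $k$.*

The proof is in Appendix A. Taking $k=1$ gives, for every binary classifier and every sample size,
$$\Gamma_m(1/4)=1+\Theta\Big(\frac d{\sqrt{m+1}}\Big).$$
Thus $\Theta(d^2/\varepsilon^2)$ unlabeled samples are necessary and sufficient for ratio $1+\varepsilon$, and Algorithm 1 is minimax optimal up to constants.

For general $k$, the class $F^*\ge k/4$ consists of the marginals whose label savings are at most $G=4d/k$. For large $G$, part (I) says that a bounded competitive ratio on this class needs $\Theta(dG)$ samples.

## 5 Monte-Carlo Fisher Information Ratio in Practice

### 5.1 Replacing $\theta_0$ by an estimate

Suppose Algorithm 1 is run with matrices $\tilde I(x)$ from a pilot estimate that is independent of the test sample. Suppose also that $e^{-\eta}I(x)\preceq\tilde I(x)\preceq e^\eta I(x)$ for all $x$. Every FIR then changes by a factor of at most $e^{2\eta}$. Hence the last bound in (7) holds with an extra factor $e^{4\eta}$.

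### 5.2 The size of the ridge

The ridge cannot be treated as a numerical tolerance. In the histogram model, multiplying it by $\eta$ gives $\hat q_j\propto\sqrt{N_j+\eta}$, where $N_j$ is the count of cell $j$.

Let $m\ge d$, and give $d-1$ cells mass $1/(2m)$ each. Each of them is empty with probability at least $1/2$, in which case $1/\hat q_j\ge\sqrt{m/\eta}$. Therefore
$$\mathbb E\operatorname{FIR}(\hat q,p)\ge\frac{d-1}{4\sqrt{m\eta}},$$
which diverges as $\eta\to0$, although $F^*\le d$.

### 5.3 Many parameters

When $d$ is large, the training information is usually regularized too [2, 12, 14]. For $\delta>0$ put
$$\operatorname{FIR}_\delta(q,p)=\operatorname{tr}[(I_q+\delta\mathbb I)^{-1}I_p],\qquad F^*_\delta(p)=\min_q\operatorname{FIR}_\delta(q,p).$$
The effective dimension $d_\delta$ is at most $\max_x\operatorname{tr}I(x)/\delta$, however large $d$ is.

**Theorem 4.** *Assume (A1)–(A4), and put $\epsilon=d_\delta/\sqrt{m+1}$.*

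*(I) Let $\mu=d_\delta+\sqrt{m+1}$, and let $\hat q$ minimize*
$$\operatorname{tr}\Big[(I_q+\delta\mathbb I)^{-1}\Big(\sum_{i=1}^mI(x_i)+d_\delta D_\delta+\mu\delta\,\mathbb I\Big)\Big].$$
*If $\epsilon\le1$, then for every $p$,*
$$\mathbb E\operatorname{FIR}_\delta(\hat q,p)\le(1+4\epsilon)F^*_\delta(p)+14\epsilon.$$

*(II) For every binary classifier with $d_\delta\ge1$ and every rule, some $p$ has $F^*_\delta(p)\ge1/4$ and $\mathbb E\operatorname{FIR}_\delta(\hat q,p)\ge(\epsilon/35)F^*_\delta(p)$.*

The proof is in Appendix B. The threshold for a bounded ratio therefore moves from $d^2$ to $d_\delta^2$.

### 5.4 Querying from the test sample

In pool-based learning, $\hat q$ must be supported on $x_1,\dots,x_m$. A new test point may then lie in a direction that no query reaches. In the histogram model such points can have expected mass of order $d/m$, so a set of that mass must be excluded. Once this is done, no ridge is needed.

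**Theorem 5.** *Assume only (A1) and (A3). Let $\hat q$ minimize $\operatorname{tr}[I_q^{-1}\frac1m\sum_iI(x_i)]$ over distributions on the pool, as in [4]. Let $\bar F\le d$ be the expected minimum value of this problem for a pool of size $m+1$. There is a set $\mathcal E\subseteq X$, determined by the pool, such that*
$$\mathbb E\,p(\mathcal E)\le\frac{8d}{m+1},\qquad\mathbb E\int_{X\setminus\mathcal E}\operatorname{tr}[I_{\hat q}^{-1}I(x)]\,dp(x)\le\bar F+5d\sqrt{\frac{\bar F}{m+1}}.$$

The proof is in Appendix C. The benchmark here is the in-sample optimum, since $F^*(p)$ may rely on points outside the pool.

## 6 Conclusion

We determined the unlabeled sample complexity of FIR-based querying for every binary classifier, and proved the same upper bound for any number of classes. The optimal rule is the usual Monte-Carlo objective with a ridge of size $d/m$ in D-optimal coordinates. Our bounds hold in expectation and concern the FIR objective itself. The sharp constant in Theorem 3, and a model-by-model lower bound for more than two classes, remain open.

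## Appendix A. Proof of Theorem 3

**Upper bound.** If $m\ge k$ or $k=1$, then $m+1\ge(m+k)/2$, and (8) gives a ratio of at most $1+7z$. If $m<k$, the proposal $\pi$ has FIR at most $d$ by (4). Its ratio is at most $4d/k\le4\sqrt2\,z$.

**Coordinates.** Choose coordinates with $D=\mathbb I/d$. By (4), $\|v_x\|\le1$, with equality on the support of $\pi$. Hence $\operatorname{tr}I_q\le1$ for all $q$, and Cauchy–Schwarz gives
$$\operatorname{tr}[I_q^{-1}B]\ge(\operatorname{tr}B^{1/2})^2\qquad(B\succeq0).\tag{9}$$

We select $k$ support points of $\pi$ by the argument of Dvoretzky and Rogers [7]. The $\pi$-average squared distance of $v_x$ from a subspace of dimension $j<k$ is $1-j/d\ge1/2$. We can therefore pick the points successively, each at squared distance at least $1/2$ from the span of the earlier ones.

Let $\nu$ be uniform on these points. The $k$ nonzero eigenvalues of $I_\nu$ sum to one and have product at least $(2k)^{-k}$. By the AM–GM inequality,
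$$\operatorname{tr}I_\nu^{1/2}=\sigma\sqrt k\quad\text{with}\quad1/\sqrt2\le\sigma\le1.$$
If $k=1$, or in the histogram model, $\sigma=1$. Using $\nu$ itself as a proposal gives $\Phi(I_\nu)\le k$. Likewise $\Phi(I(x))\le1$ for every $x$.

**A random test marginal.** Fix $t\in(0,1/2]$ and put
$$s=m+k,\qquad\rho=\frac1{2s},\qquad\beta=t\sqrt{2k/s},\qquad p=\frac12\nu+\rho\sum_{j=1}^s\nu_j.$$
The components $\nu_j$ are independent. With probability $\beta$, $\nu_j$ is *active*: it is a point mass at a draw from $\pi$. Otherwise $\nu_j=\nu$. Let $K$ be the number of active components. Note that
$$\sqrt\rho\,s\beta=t\sqrt k,\qquad\rho s\beta=t\sqrt{k\rho}\le t.$$

Since $I_p\succeq I_\nu/2$, (9) gives $F^*(p)\ge k/4$. By (1), $\sqrt{F^*(p)}\le\sqrt k+\sqrt\rho\,K$. As $K$ is binomial,
$$\mathbb EF^*(p)\le k(1+t)^2+\rho s\beta\le k(1+3t/2)^2.\tag{10}$$

**The learner's loss.** Reveal which component generated each test point, together with every $\nu_j$ that was used. Let $U$ be the number of unused $\nu_j$. Then $\mathbb EU/s=(1-\rho)^m\ge1/2$.

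The unused components retain their prior law. So the conditional mean $\bar P$ of $I_p$ satisfies
$$\bar P\succeq wI_\nu+\rho\beta UD,\tag{11}$$
where $w\in[0,1]$ is the conditional mean of $1-\rho K$, and $\mathbb Ew\ge1-t$.

The kernel of $I_\nu$ has dimension at least $d/2$. Using $\sqrt w\ge w$ and $\sqrt{U/s}\ge U/s$, we get
$$\operatorname{tr}\bar P^{1/2}\ge w\sigma\sqrt k+\frac d2\sqrt{\frac{\rho\beta s}d}\cdot\frac Us.$$

FIR is linear in $I_p$, so (9) bounds its conditional mean below by $(\operatorname{tr}\bar P^{1/2})^2$. Put $\xi=d\sqrt{\rho/k}=z/\sqrt2$. Jensen's inequality and (10) give
$$\sqrt{\frac{\mathbb E\operatorname{FIR}(\hat q,p)}{\mathbb EF^*(p)}}\ge\frac{\sigma-t+\frac14\sqrt{\xi t}}{1+3t/2},\tag{12}$$
where the expectations include the choice of $p$. Some realization of $p$ has a competitive ratio at least $\mathbb E\operatorname{FIR}/\mathbb EF^*$.

For (I), take $t=1/2$. The square of (12) is then at least $\xi/98\ge z/140$.

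For (II), we have $\sigma=1$. Take $t=\min\{1,\xi\}/400$. Then $\sqrt{\xi t}/8\ge5t/2$, so (12) is at least $1+\sqrt{\xi t}/9$. Its square is at least $1+\xi/90$ if $\xi\le1$, and at least $1+\xi/32400$ otherwise. ∎

## Appendix B. Proof of Theorem 4

Write $\kappa=d_\delta$, $V=(D_\delta+\delta\mathbb I)^{-1}$ and $e(Q)=\operatorname{tr}[Q(Q+\delta\mathbb I)^{-1}]$. The function $e$ is concave, with gradient $\delta V^2\preceq V$ at $D_\delta$. Hence (4) gives
$$0\le e(I_q)\le e(D_\delta)+\operatorname{tr}[VI_q]\le2\kappa.$$

**(I)** Let $n=m+1$ and $A_i=I(x_i)$ for $n$ independent test points. Put $S=\sum_iA_i$ and $T=S+\kappa D_\delta+\mu\delta\mathbb I$. Let $Q=I_q$ minimize $\operatorname{tr}[(I_q+\delta\mathbb I)^{-1}T]$, and define
$$W=(Q+\delta\mathbb I)^{-1},\qquad a_i=\operatorname{tr}[WA_i],\qquad B=\operatorname{tr}[W(S+\kappa D_\delta)].$$
Let $a_i'$ be the analogue of $a_i$ for the minimizer at $T-A_i$.

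Since $\mu\ge\kappa$, (4) gives $T\succeq A_i+\kappa V^{-1}\succeq2A_i$. Thus $\tau_i:=\|T^{-1/2}A_iT^{-1/2}\|\le1/2$. Lemma 1(I), applied to the set of matrices $I_q+\delta\mathbb I$, gives $a_i'\le a_i(1+\tau_i)$.

To bound $\tau_i$, put $Z=T^{-1}-(T+\mu D_\delta)^{-1}\succeq0$. Since $T+\mu D_\delta\succeq\mu V^{-1}$,
$$\tau_i\le\operatorname{tr}[T^{-1}A_i]\le\frac\kappa\mu+\operatorname{tr}[ZA_i],$$
and
$$\sum_i\operatorname{tr}[ZA_i]\le\operatorname{tr}[ZT]=\mu\operatorname{tr}[(T+\mu D_\delta)^{-1}D_\delta]\le\kappa.$$

To bound $a_i$, use (3), the bound $\operatorname{tr}[T^{-1}A_i]\le1$, and first-order optimality:
$$a_i^2\le\operatorname{tr}[WTWA_i]\le\operatorname{tr}[WTWQ]\le B+\mu e(Q)\le B+2\mu\kappa.$$
The third inequality uses $WQW\preceq W$ and $\delta W\preceq\mathbb I$. Combining these bounds and using $\sqrt u\le u/(2\mu)+\mu/2$,
$$\sum_ia_i'\le\Big(1+\frac\kappa\mu\Big)B+\kappa\sqrt{B+2\mu\kappa}\le\Big(1+\frac{3\kappa}{2\mu}\Big)B+\kappa^2+\frac{\mu\kappa}2.\tag{13}$$

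The minimized objective equals $B+\mu(d-e(Q))$. Compare it with the mixture of a population-optimal proposal and $\pi_\delta$, with weights $1-\gamma$ and $\gamma$. This gives
$$\mathbb EB\le\inf_{0<\gamma<1}\Big(\frac{nF_\delta^*}{1-\gamma}+\frac{\kappa^2}\gamma\Big)+2\mu\kappa=n\big(\sqrt{F_\delta^*}+\epsilon\big)^2+2\mu\kappa.$$
Insert this into (13). Exchangeability yields
$$\mathbb E\operatorname{FIR}_\delta(\hat q,p)\le(1+\tfrac32\epsilon)\big(\sqrt{F^*_\delta}+\epsilon\big)^2+\tfrac52\epsilon+\tfrac{13}2\epsilon^2.$$
The claim follows from $(\sqrt{F_\delta^*}+\epsilon)^2\le(1+\epsilon)(F_\delta^*+\epsilon)$ and $\epsilon\le1$.

**(II)** Let $M=I_q+\delta\mathbb I$ for any $q$, and let $u=v_x$ for a support point $x$ of $\pi_\delta$. By (4), $\operatorname{tr}[VMVD_\delta]\le2\kappa$ and $u^\top VMVu\le\kappa^2+\kappa$. Also $\operatorname{tr}[VD_\delta]=u^\top Vu=\kappa$. So (3) gives
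$$\operatorname{tr}[M^{-1}D_\delta]\ge\kappa/2,\qquad u^\top M^{-1}u\ge\frac\kappa{\kappa+1}\ge\frac12.$$

Use the random marginal of Appendix A with $k=1$, $t=1/2$, $\nu$ the point mass at $x$, and $\pi_\delta$ in place of $\pi$. Then $F_\delta^*\ge1/4$. Since $F^*_\delta\le F^*$, the argument for (10) gives $\mathbb EF_\delta^*\le(7/4)^2$. By (11), with $D_\delta$ in place of $D$,
$$\mathbb E\operatorname{FIR}_\delta(\hat q,p)\ge\rho\beta\cdot\frac s2\cdot\frac\kappa2=\frac\epsilon{8\sqrt2}.$$
The quotient of these two bounds exceeds $\epsilon/35$. ∎

## Appendix C. Proof of Theorem 5

Take a pool of $n=m+1$ points, with $A_i=I(x_i)$ and $S=\sum_iA_i$. The case $S=0$ is trivial. Otherwise work on the range of $S$.

Let $q$ be the optimal weight vector of least Euclidean norm, a choice that respects permutations. Put $Q=\sum_iq_iA_i$ and $F=\operatorname{tr}[Q^{-1}S]$. Then $\mathbb EF=n\bar F$, and $F\ge1$ because $Q\preceq S$. Choose coordinates with $Q=\mathbb I$, and define
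$$a_i=\operatorname{tr}A_i,\qquad\tau_i=\operatorname{tr}[S^{-1}A_i],\qquad\ell_i=q_ia_i.$$
The $\tau_i$ sum to at most $d$, and so do the $\ell_i$.

Call $i$ *exceptional* if $\max\{\tau_i,\ell_i\}>1/4$. At most $8d$ indices are exceptional. Let $\mathcal E$ consist of those $x$ for which the last index of the pool $(x_1,\dots,x_m,x)$ is exceptional. Exchangeability gives $\mathbb Ep(\mathcal E)\le8d/n$.

Fix an index that is not exceptional, and drop it from the notation. Then $S'=S-A\succeq\frac34S$. Also $q<1$, since $q=1$ would give $\ell\ge1$. Let $W=\mathbb I+\Delta$ be the inverse of the optimal information matrix for the reduced pool with target $S'$. Put
$$g=\operatorname{tr}[A\Delta],\qquad u=\operatorname{tr}[S'\Delta^2].$$
The leave-one-out loss is $a+g$. We show that
$$g\le\tfrac52(\tau+\ell)\sqrt F,\tag{14}$$
and we may assume $g>0$.

Optimality of $Q$ gives $\operatorname{tr}[SW]\ge F$. Therefore $\operatorname{tr}[S'\Delta]\ge-g$ and $\operatorname{tr}[S'W]\ge F-a-g$. Condition (2) gives $\operatorname{tr}[SA]\le F$. By (3), $a\le\sqrt{F\tau}\le\sqrt F/2$.

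The matrix $(\mathbb I-qA)/(1-q)$ is feasible for the reduced pool. Testing (2) for that pool against it gives
$$u+\operatorname{tr}[S'\Delta]\le q\big(\operatorname{tr}[WS'WA]-\operatorname{tr}[S'W]\big).$$
By the triangle inequality,
$$\operatorname{tr}[WS'WA]=\|S'^{1/2}(\mathbb I+\Delta)A^{1/2}\|_{\mathrm F}^2\le(\sqrt F+\sqrt{au})^2.$$
Hence $u-g\le q(2\sqrt{Fau}+au+a+g)$. Since $qa=\ell\le1/4$,
$$\tfrac34u\le2g+2q\sqrt{Fau}+\ell.$$

Cauchy–Schwarz gives $g^2\le u\operatorname{tr}[AS'^{-1}A]\le\frac43a\tau u$. Substituting this and solving the quadratic inequality for $\sqrt u$,
$$\sqrt u\le\tfrac83\Big(\sqrt{4a\tau/3}+q\sqrt{Fa}\Big)+\sqrt{4\ell/3}.$$
Consequently
$$g\le\tfrac{32}9a\tau+\tfrac83\ell\sqrt{4\tau F/3}+\tfrac43\sqrt{a\tau\ell}.$$
The three terms are at most $1.78\,\tau\sqrt F$, $1.54\,\ell\sqrt F$ and $0.48(\tau+\ell)\sqrt F$, respectively. This proves (14).

The leave-one-out losses of the indices that are not exceptional therefore sum to at most $F+5d\sqrt F$. Divide by $n$, and apply exchangeability and Jensen's inequality. ∎
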